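# A Square-Root Law for the Relay Power in the Degraded Gaussian Relay Broadcast Channel with Informed Source Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the degraded Gaussian partially cooperative relay broadcast channel with an additive i.i.d. Gaussian state of power $Q$, known non-causally at the source only. We ask how much relay power keeps the sum rate at its state-free value while the far destination receives $R$ nats per symbol. Generalized dirty paper coding needs a power linear in $Q$. We show that, for fixed $R$, source power and noise powers $N_1<N_2$, the least power is $2\sinh(R)\sqrt{(N_2-N_1)Q}+O(1)$ as $Q\to\infty$. We also find the first-order rate loss below this threshold when the relay power and $Q$ are large. In the limit of a negligible direct link and a dominant state we find the capacity region; for the relay channel, the noise-to-signal ratios of the two hops then add. The converses rest on an entropy inequality for strictly causal perturbations. The codes use two dirty paper layers linked by a non-minimum-phase filter.

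## I. Introduction

In a partially cooperative relay broadcast channel (PC-RBC), a source sends a common message and two private messages to two destinations, and destination 1 also acts as a relay for destination 2 [2]. Zaidi and Vandendorpe [1] studied the degraded Gaussian (D-AWGN) version with an additive Gaussian state. When the source and the relay both know the state, it does not affect the capacity region, as in [3], [4]. When only the source knows it, they gave an inner bound based on generalized dirty paper coding (GDPC), and observed that this scheme does not in general remove the effect of the state.

We ask what it costs, in relay power, to leave the relay uninformed and still lose no rate. Without state, the sum capacity is the capacity $C_1$ of the source–relay link. Suppose that destination 2 is to receive rate $R$ and that the sum rate must remain exactly $C_1$. Let $P_1$ be the source power, $N_1<N_2$ the noise powers, and $N=N_2-N_1$. An informed relay needs power $N(e^{2R}-1)$, whatever the state power $Q$. With an uninformed relay, GDPC needs

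$$N(e^{2R}-1)\Big(1+\frac{Q}{P_1+N_1}\Big). \tag{1}$$

The closest later work is that of Zaidi, Shamai, Piantanida and Vandendorpe [5], in which the source describes to the relay either the future state or the relay's future input. The second method makes the relay useful under an arbitrarily strong state. However, it adds quantization noise, and its rate stays below $C_1$ at every finite relay power. We know of no earlier scheme that improves on the linear growth in (1).

In Section II we give an outer bound and an inner bound that hold for all channel parameters. In Section III we show that they meet in three senses.

- With the other parameters fixed and $Q\to\infty$, the least relay power is $2\sinh(R)\sqrt{NQ}+O(1)$. An explicit sufficient condition holds for every $Q$.
- When the relay power $P_2$ grows and $P_2/\sqrt Q$ has a finite limit, the bounds give the rate loss up to $o(1/P_2)$.
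- When the direct link becomes negligible and the state dominates, they give the limiting capacity region. For the relay channel with hop signal-to-noise ratios (SNRs) $s_1$ and $s_2$, the end-to-end SNR is $s_1s_2/(s_1+s_2)$. Input description [5] gives $s_1s_2/(1+s_1+s_2)$, and the cut-set bound is $\min\{s_1,s_2\}$.

The outer bound uses a relative of the HWI inequality of Otto and Villani [6]. Transport inequalities have served in network converses before [7], [8]; the one here exploits the relay's strict causality. Its proof builds a coupling one coordinate at a time, in the manner of Marton [9], and differentiates an entropic transport cost in its noise parameter, as Conforti and Tamanini do [10]. The inner bound combines Gel'fand–Pinsker coding [11] with filters of the kind used in Schalkwijk–Kailath feedback coding [12], [13] and in Pradhan's dual scheme for source coding with feedforward [14].

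Section IV gives a numerical example and Section V concludes. The longer proofs are in Section VI.

## II. Partially-Cooperative RBC with Informed Source Only

The channel is

$$Y_1=X_1+S+Z_1,\qquad Y_2=Y_1+X_2+Z. \tag{2}$$

Here $S$, $Z_1$, $Z$ are independent i.i.d. centered Gaussian sequences with positive variances $Q$, $N_1$, $N$. The source input is a function of the messages $(W_0,W_1,W_2)$ and of $S^n$. The relay input $X_{2,i}$ is a function of $Y_1^{i-1}$. The inputs satisfy $\sum_i x_{k,i}^2\le nP_k$, and destination $k$ decodes $(W_0,W_k)$, for $k=1,2$.

Our bounds depend on $R_0$ and $R_2$ only through $R=R_0+R_2$. We call $(R_1,R)$ achievable if it is a limit of rates of codes with vanishing error probability. The set of such pairs is closed.

Logarithms are natural. Put $C(x)=\frac12\log(1+x)$ and

$$C_1=C(P_1/N_1),\qquad B=P_1+N_1,\qquad N_e=\frac{N_1B}{P_1},\qquad \phi(x)=\frac1{e^{2x}-1}.$$

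The function $\phi$ is convex and decreasing on $(0,\infty)$, and

$$\phi(C(s))=\frac1s,\qquad \phi(x)-\phi(y)=\frac{\sinh(y-x)}{2\sinh x\,\sinh y}. \tag{3}$$

For random vectors in $\mathbb R^n$ we write $\langle A,A'\rangle=\frac1n\mathbb E[A\cdot A']$ and $\|A\|^2=\langle A,A\rangle$.

### A. Outer bound on capacity region

The first lemma limits how much of an entropy reduction obtained by a strictly causal shift can survive added noise.

**Lemma 1.** Let $W$ be finite-valued, and let $T,D\in\mathbb R^n$ have finite second moments, with $h(T|W)$ finite. Let $X_i$ be a function of $(W,T^{i-1})$ for each $i$. Let $Z\sim\mathcal N(0,NI)$ be independent of $(W,T,D)$. Suppose that $P>0$ and

$$\|X\|^2+\|D\|^2\le P,\qquad \big\|\mathbb E[D|T,W]\big\|^2\le b.$$

Put $\delta=\log(1+\sqrt{b/P})$, $S=T-X-D$, and

$$x=\frac{h(S|W)-h(T+Z|W)}n-\delta,\qquad y=\frac{h(S|W)-h(T|W)}n-\delta .$$

If $x>0$, then $\phi(x)\ge\phi(y)+N/P$.

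The proof is in Section VI. The lemma gives the following bound for the channel (2).

**Lemma 2.** Let $(R_1,R)$ be achievable, and put $\ell=C_1-R_1-R$ and $P=B+P_2$. Then $\ell\ge0$. Moreover, there is $b\in[0,B]$ such that, with

$$\delta=\log\Big(1+\sqrt{b/P}\Big),\qquad M=Pe^{2\delta},\qquad g=C\bigg(\frac{M+N}{Q}+2\sqrt{\frac{2\ell M}{Q}}\bigg),$$

we have $b\le2B(\ell+g)$ and, if $R>g+\delta$,

$$\phi(R-g-\delta)\ \ge\ \phi(R+\ell-\delta)+\frac NP. \tag{4}$$

*Proof.* Take a sequence of codes achieving $(R_1,R)$. Put $W=(W_0,W_2)$, $D=X_1+Z_1$ and $T=Y_1+X_2$.

Since the relay is strictly causal, the map $Y_1^n\mapsto T^n$ is a bijection that preserves Lebesgue measure. Hence $h(T|W)=h(Y_1|W)$, and $X_{2,i}$ is a function of $T^{i-1}$. Pass to a subsequence on which $\|\mathbb E[D|T,W]\|^2\to b\in[0,B]$. Since $X_2$ is a function of $T$,

$$\|D+X_2\|^2\le P+2\sqrt{bP}+o(1)\le M+o(1).$$

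By Fano's inequality and degradedness,

$$n(R_1+R)-o(n)\le I(W,W_1;Y_1|S)=h(D|S)-h(Z_1)\le nC_1-I(D;S).$$

In particular $\ell\ge0$. Let $\xi=\langle S,D+X_2\rangle$. The input $X_{2,i}$ is a function of $(D,S^{i-1})$. Estimating $S_i$ by $\frac\xi M(D_i+X_{2,i})$ therefore gives

$$\ell+o(1)\ge\frac1n\sum_iI(S_i;D,S^{i-1})\ge\frac12\log\frac{Q}{Q-\xi^2/M+o(1)}\ge\frac{\xi^2}{2MQ}-o(1).$$

Now $\|Y_2\|^2\le Q+M+N+2\xi+o(1)$, so $h(Y_2)\le h(S)+ng+o(n)$. Fano's inequality at destination 2 yields

$$h(S)-h(Y_2|W)\ge n(R-g)-o(n). \tag{5}$$

Next,

$$h(Y_1|W,W_1)=h(Z_1)+h(S)-h(S|Y_1,W,W_1)\ge h(Z_1)+h(S)-h(D|T,W),$$

and $h(D|T,W)\le\frac n2\log 2\pi e(B-b+o(1))$. Fano's inequality at destination 1 yields

$$h(S)-h(T|W)\le n\Big(R+\ell-\frac b{2B}\Big)+o(n). \tag{6}$$

Since $h(Y_2|W)\ge h(T|W)$, (5) and (6) give $b\le2B(\ell+g)$. Finally, apply Lemma 1 with $X=X_2$, use (5) and (6), and let $n\to\infty$. This gives (4). ∎

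### B. Inner bound on capacity region

Let $z$ be the unit delay. A filter is a series in $z$ and $z^{-1}$ with real, absolutely summable coefficients. We write $F^*(z)=F(1/z)$, and $\int$ denotes the average over the unit circle.

Let $K$ and $L$ be causal filters with constant term 1, and let $G$ be any filter. Let $X_1$ and $\Omega$ be white Gaussian sequences with variances $P_1$ and $\omega>0$, independent of each other and of $(S,Z_1,Z)$. Define stationary processes by (2) and

$$V=\Omega+GS,\qquad U=S+\frac B{P_1}X_1+KV,$$

$$E=U-KV-Y_1,\qquad X_2=(K-L)V-(L-1)E. \tag{7}$$

The process $E=(N_1/P_1)X_1-Z_1$ is white with variance $N_e$, and it is independent of $(Y_1,S,\Omega,Z)$. Also

$$Y_2=U-L(V+E)+Z. \tag{8}$$

Put $\nu=\operatorname{Var}V_0$. Let $\sigma_S^2$ be the conditional variance of $U_0$ given the past of $U$ and the whole sequence $S$. Define $\sigma_Y^2$ in the same way, with $Y_2$ in place of $S$. By the Kolmogorov–Szegő formula,

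$$\sigma_S^2=\exp\int\log\big(\omega|K|^2+N_ee^{2C_1}\big). \tag{9}$$

**Lemma 3.** Suppose that $\operatorname{Var}X_{2,0}\le P_2$. Then the pair

$$R_1=C_1-\frac12\log\frac{\nu\,\sigma_S^2}{\omega(\nu+N_e)},\qquad R=\frac12\log\frac{\sigma_S^2}{\max\{\nu+N_e,\ \sigma_Y^2\}} \tag{10}$$

is achievable whenever both rates are positive.

The proof is in Section VI. Note that if $\sigma_Y^2\le\nu+N_e$, the sum rate in (10) is $C_1-\frac12\log(\nu/\omega)$. For $G=0$ this is exactly $C_1$.

## III. D-AWGN Partially Cooperative RBC with Strong State

### A. Relay power for the full sum rate

**Definition 1.** For $0<R\le C_1$, let $P^*(R,Q)$ be the infimum of the relay powers $P_2$ for which $(C_1-R,R)$ is achievable.

**Theorem 1.** Fix $P_1$, $N_1<N_2$ and $0<R\le C_1$.

(a) For every $Q$, the pair $(C_1-R,R)$ is achievable if

$$P_2\ \ge\ N_e+2\sinh(R)\sqrt{N\,(Q+P_1+N_2+P_2\coth R)}. \tag{11}$$

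(b) As $Q\to\infty$,

$$P^*(R,Q)=2\sinh(R)\sqrt{NQ}+O(1),$$

where the $O(1)$ term may depend on the fixed parameters.

*Proof.* We first choose the filters, in a form that also serves Theorems 2 and 3. Let $r>0$, $\lambda=e^{-r}$, $\lambda\le p<1/\lambda$ and $\mu\ge0$. Take

$$L=1+pz,\qquad K=\frac{(1+z/\lambda)(1+\lambda^2pz)}{1+\lambda z}. \tag{12}$$

Then $\int\log|K|=r$, and

$$F:=K-L=\frac{(1-\lambda^2)(1-\lambda p)}{\lambda}\cdot\frac z{1+\lambda z},$$

$$\kappa^2:=\int|F|^2=\frac{(1-\lambda^2)(1-\lambda p)^2}{\lambda^2},\qquad \int|F|^4=\kappa^4\coth r.$$

Take $G=\mu F^*/(\kappa^2\sqrt Q)$, and choose $\omega$ so that the relay uses its full power. This gives

$$\nu=\omega+\mu^2/\kappa^2,\qquad \omega\kappa^2+\mu^2\coth r+p^2N_e=P_2. \tag{13}$$

Now let $p=\lambda$ and $u=2\sinh r$, so that $\kappa^2=(1-\lambda^2)u^2$. By (8), the process

$$\Lambda:=L^{-1}(U-Y_2)=V+E-L^{-1}Z$$

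has variance $\nu+N_e+Nu^2/\kappa^2$. Put $\Theta=(F^*Y_2)_0/\kappa$. Since $Y_2=Y_1+FV-\lambda zE+Z$ and $F$ is strictly causal,

$$\kappa\,\mathbb E[\Lambda_0\Theta]=\mathbb E[(F\Lambda)_0Y_{2,0}]=P_2+\mu\sqrt Q-\big(\lambda^2+(1-\lambda^2)^2\big)N_e\ \ge\ P_2+\mu\sqrt Q-N_e.$$

For every constant $c$, the variable $\Lambda_0-c\Theta$ is the error of an estimate of $U_0$ from the past of $U$ and from $Y_2$. Optimizing $c$ gives, for $P_2>N_e$,

$$\sigma_Y^2\le\nu+N_e+\frac1{\kappa^2}\bigg[Nu^2-\frac{(P_2+\mu\sqrt Q-N_e)^2}{\operatorname{Var}\Theta}\bigg]. \tag{14}$$

(a) Take $\mu=0$. Then

$$\operatorname{Var}\Theta=Q+P_1+N_2+\lambda^2N_e+\omega\kappa^2\coth r\le Q+P_1+N_2+P_2\coth r.$$

Both $\sinh^2r$ and $\sinh^2r\coth r$ increase with $r$. So (11) makes the bracket in (14) nonpositive for every $r\in(0,R]$. The pair (10) is then $(C_1-\rho(r),\rho(r))$, where

$$\rho(r)=\frac12\log\frac{\sigma_S^2}{\omega+N_e}$$

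is continuous in $r$.

The geometric mean is superadditive, so (9) gives $\sigma_S^2\ge\omega e^{2r}+N_ee^{2C_1}$. Hence $\rho(R)\ge R$. In the other direction, $\int\log|L|=0$ and Jensen's inequality give

$$\frac{\sigma_S^2}\omega\le\int\frac{|K|^2+N_ee^{2C_1}/\omega}{|L|^2}\le1+2\sinh2r+\frac{N_ee^{2C_1}u^2}{P_2-N_e}.$$

The right side tends to 1 as $r\to0$. Thus $\rho$ takes every value in $(0,R)$. Lemma 3 and closedness prove (a).

(b) Solving (11) for $P_2$ gives the upper bound. For the lower bound, let $P_2\le P^*+1$ be a power at which the pair is achievable, and apply Lemma 2 with $\ell=0$.

We have $P=O(\sqrt Q)$, $M\le4P$ and $g\le(M+N)/2Q$. From $b\le2Bg$ we get $b/P=O(1/Q)$. Hence $\delta=O(Q^{-1/2})$ and $M=P+O(1)$. By (3) and (4),

$$2N\sinh^2R-O(Q^{-1/2})\ \le\ P\sinh g\ \le\ \frac{P^2}{2Q}+O(Q^{-1/2}).$$

Therefore $P_2=P-B\ge2\sinh(R)\sqrt{NQ}-O(1)$. ∎

The scheme can be interpreted as follows. The filter $K$ has a zero inside the unit disc. The recursion (7) that determines $V$ from $U$, $S$ and $X_1$ is therefore unstable, with growth factor $e^r$ per block. The source knows all future states and codewords, and it spends about $r$ nats of the first link on keeping this recursion bounded. The relay then forms its input by linear filtering, and no independent quantization noise reaches destination 2.

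For $\mu=0$, the two terms in the bracket of (14) explain the square root. The noise $Z$ costs destination 2 about $Nu^2/2P_2$ nats. The relay signal, heard through the state, returns about $P_2/2Q$ nats. These balance at $P_2=u\sqrt{NQ}$.

### B. Rate loss below the threshold

**Definition 2.** For $0\le R_1<C_1$, let $R^*(R_1)$ be the largest $R$ such that $(R_1,R)$ is achievable.

**Theorem 2.** Fix $P_1$, $N_1<N_2$ and $0\le R_1<C_1$. Let $P_2,Q\to\infty$ with $P_2/\sqrt Q\to\vartheta\in[0,\infty)$. Then

$$R^*(R_1)=C_1-R_1-\frac{\big(2\sqrt N\sinh(C_1-R_1)-\vartheta\big)_+^2}{2P_2}+o\Big(\frac1{P_2}\Big).$$

*Proof.* Put $r_0=C_1-R_1$ and $\ell=r_0-R^*(R_1)$.

Fix $\mu>(2\sqrt N\sinh r_0-\vartheta)_+$. Choose a compact interval in $(0,\infty)$, with $r_0$ in its interior, on which $\mu+\vartheta>2\sqrt N\sinh r$. Use (12) and (13) with $p=\lambda$. Uniformly for $r$ in this interval,

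$$\omega\kappa^2=P_2-O(1),\qquad \operatorname{Var}\Theta/Q\to1,\qquad \sigma_S^2/\omega\to e^{2r}.$$

The bracket in (14) is eventually negative. The sum rate in (10) is then

$$C_1-C\Big(\frac{\mu^2}{\omega\kappa^2}\Big)=C_1-\frac{\mu^2+o(1)}{2P_2}.$$

The first rate in (10) is continuous in $r$ and tends to $C_1-r$. It therefore eventually takes every value in a neighborhood of $R_1$. Lemma 3, together with closedness if $R_1=0$, gives $\limsup2P_2\ell\le\mu^2$.

For the converse, we now know that $\ell=O(1/P_2)$. In Lemma 2 we have $\delta\to0$, $M/P_2\to1$ and $g\to0$. By (3), (4) and $C(x)\le x/2$,

$$4N\sinh^2r_0-o(1)\le2P_2(\ell+g)\le\big(\sqrt{2P_2\ell}+\vartheta\big)^2+o(1).$$

This is the matching lower bound on $\ell$. ∎

### C. Negligible direct link

We now let the source signal become negligible at destination 2, while both hop SNRs stay finite.

**Theorem 3.** Fix $P_1$, $N_1$ and $0\le R_1<C_1$. Let $P_2,N_2,Q\to\infty$ with $P_2/N_2\to s_2\in(0,\infty)$ and $Q/P_2\to\infty$. Then $R^*(R_1)$ converges to the solution $R$ of

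$$\frac1{e^{2R}-1}=\frac1{e^{2(C_1-R_1)}-1}+\frac1{s_2}. \tag{15}$$

*Proof.* In Lemma 2 we have $\delta\to0$, $g\to0$, $N/P\to1/s_2$ and $R+\ell=C_1-R_1$. This proves the converse.

For achievability, fix $0<r<C_1-R_1$ and use (12) and (13) with $\mu=0$. Choose $p\in(\lambda,1/\lambda)$ so that

$$\frac{\lambda p}{1-\lambda p}=\frac{\lambda^2}{1-\lambda^2}+\frac1{s_2}. \tag{16}$$

Then $\omega\to\infty$ and $N/\omega\to\kappa^2/s_2=(p-\lambda)(1-\lambda p)/\lambda$. By (8), the spectrum of $U-Y_2$, divided by $\omega$, converges uniformly to

$$|1+pz|^2+\frac{(p-\lambda)(1-\lambda p)}\lambda=\frac p\lambda\,|1+\lambda z|^2.$$

The variance $\sigma_Y^2$ is at most the prediction error of $U-Y_2$. Hence $\limsup\sigma_Y^2/\omega\le p/\lambda$, and $p/\lambda>1$. Also $\sigma_S^2/\omega\to\lambda^{-2}$.

So the first rate in (10) tends to $C_1-r>R_1$, and the second is at least $-\frac12\log(\lambda p)-o(1)$. By (16),

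$$\phi\big(-\tfrac12\log(\lambda p)\big)=\phi(r)+1/s_2.$$

Let $r\uparrow C_1-R_1$. ∎

*Remark 1:* Setting $R_1=0$ gives results for the degraded Gaussian relay channel. The least relay power at which its capacity is $C_1$ equals

$$P_1\sqrt{\frac{(N_2-N_1)\,Q}{N_1(P_1+N_1)}}+O(1).$$

In the limit of Theorem 3, its capacity is $C\big(s_1s_2/(s_1+s_2)\big)$, where $s_1=P_1/N_1$.

*Remark 2:* To obtain (1), note that in [1, Theorem 2] the sum rate $C_1$ forces $\rho=\beta=0$ and $\alpha_2=1-e^{-2R}$, in the notation of that paper. The remaining condition $r_2\ge r_1$ says that $P_2$ is at least (1). The same computation at $Q=0$ gives the power needed by an informed relay.

*Remark 3:* Theorems 2 and 3 are incompatible with the strong-state capacity $C(P_1/N_2)$ announced in [15, Corollary 3]. The later input-description rate of [5] already exceeds that value when the relay is strong.

## IV. Numerical Example

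Take $P_1=3$, $N_1=1$, $N_2=2$ and $R=C_1$, which is one bit. An informed relay needs power 3. The table gives bounds on the power $P^*$ needed by an uninformed relay, rounded outwards.

| $Q$ | Lower bound (Lemma 2) | Upper bound (11) | GDPC (1) |
|---|---|---|---|
| $10^3$ | 34 | 51 | 753 |
| $10^4$ | 136 | 154 | 7,503 |
| $10^6$ | 1,485 | 1,504 | 750,003 |

In the limit of Theorem 3 with $s_1=s_2=1$, the capacity of the relay channel is 0.292 bit. Input description gives 0.208 bit, GDPC gives 0, and the cut-set bound is 0.5 bit.

## V. Concluding Remarks

On the degraded Gaussian PC-RBC, an uninformed relay can preserve the state-free sum rate with a power proportional to the standard deviation of the state. We have determined that power up to a bounded term, together with the first-order loss below it and the limiting capacity region for a negligible direct link and a dominant state. We have not determined the capacity region at general finite parameters. In particular, the inner bound does not use coherent transmission by the source and the relay, which matters when their powers are comparable.

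## VI. Proofs of Lemmas 1 and 3

### A. A scalar coupling

Fix $a>N$. For $0<t<(a-N)/2$ put $P_t=a-N-2t$ and

$$\iota_t=C\Big(\frac{P_t}t\Big)-C\Big(\frac{P_t}{N+t}\Big),\qquad \Gamma(\iota_t)=C\Big(\frac{P_t}{N+t}\Big)-\frac{P_t}{2a}.$$

With $k=t(a-N-t)$, differentiation gives

$$\frac{d\iota_t}{dt}=-\frac{N\,[a(a-N)-2k]}{2k(aN+k)}<0,\qquad \Gamma'(\iota_t)=\frac k{aN}.$$

As $t$ increases, $\iota_t$ falls from $\infty$ to $0$ and $k$ increases. So $\Gamma$ is a well-defined increasing concave function on $(0,\infty)$, with $\Gamma(0+)=0$.

**Lemma 4.** Let $T$ be a real random variable with finite variance and finite entropy. Let $Y=T+Z$, with $Z\sim\mathcal N(0,N)$ independent of $T$. There is a coupling of $T$ with a variable $Y'$ distributed as $Y$ such that

$$\frac{\mathbb E(T-Y')^2}{2a}+\frac12\log2\pi a-h(Y'|T)\le\Gamma\big(h(Y)-h(T)\big). \tag{17}$$

*Proof.* For $0<\tau\le1$ let $Y_\tau=T+\sqrt\tau Z$, with density $p_\tau$, and let $\iota(\tau)=h(Y_\tau)-h(T)$. Define

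$$c(\tau)=\min\Big\{\frac{\mathbb E(T-Y')^2}{2\tau a}+\frac12\log2\pi\tau a-h(Y'|T)\Big\},$$

where the minimum is over couplings in which $Y'$ is distributed as $Y_\tau$. We derive a differential inequality for $c$.

*The minimizer.* Since $-h(Y'|T)=I(T;Y')-h(Y_\tau)$, this is an entropic transport problem. When a nonnegative cost is integrable under the product of the marginals, such a problem has a minimizer with density $\exp(f_1(x)+f_2(y)-\text{cost})$ relative to that product [16, Theorem 4.2]. Thus the conditional density of $Y'$ given $T=x$ is

$$\pi(y|x)=p_\tau(y)\,\frac{e^{f_1(x)-(x-y)^2/2\tau a}}{\mathbb E\,e^{f_1(T)-(T-y)^2/2\tau a}}.$$

The denominator is a Gaussian factor times a Laplace transform that is finite almost everywhere. It is therefore finite everywhere and smooth. The score $\sigma=\partial_y\log\pi(Y'|T)$ is

$$\sigma=\sigma_0+\frac{T-\mathbb E[T|Y']}{\tau a},\qquad \sigma_0=(\log p_\tau)'(Y').$$

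It is square integrable. Put

$$d=\mathbb E(T-Y')^2/\tau,\qquad J=\tau\,\mathbb E\sigma^2,\qquad j=\tau\,\mathbb E\sigma_0^2.$$

*Four inequalities.* Stam's inequality says that a density with Fisher information $I$ has entropy at least $\frac12\log(2\pi e/I)$. Applying it to $\pi(\cdot|x)$ and using Jensen's inequality gives

$$2c\le d/a-1+\log(aJ). \tag{18}$$

Integration by parts gives $\mathbb E[\sigma(T-Y')]=1$. The variable $\Upsilon=T-Y'-\tau a\sigma$ is a function of $Y'$, and $\mathbb E[\sigma|Y']=\sigma_0$. Hence

$$\mathbb E[\Upsilon\sigma_0]=\mathbb E[\Upsilon\sigma]=1-aJ,\qquad \mathbb E\Upsilon^2=\tau(d-2a+a^2J).$$

The Cauchy–Schwarz inequality now gives

$$1-\frac da\le aJ-1-\frac{(aJ-1)^2}{aj}. \tag{19}$$

For $\tau'>\tau$, adding independent $\mathcal N(0,(\tau'-\tau)N)$ noise to $Y'$ gives a coupling that is admissible at $\tau'$. This does not decrease $h(Y'|T)$. Since $N<a$, it follows that $c(\tau)-\log\tau$ is nonincreasing. De Bruijn's identity, applied to the same coupling, shows that wherever $c$ is differentiable,

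$$2\tau c'\le1-\frac da+\frac Na-NJ. \tag{20}$$

De Bruijn's identity also gives $2\tau\iota'=Nj$. Finally, $\iota(\tau)=I(Z;Y_\tau)$, and the minimum mean-square error of $Z$ given $Y_\tau$ is $N(1-Nj)$. Thus

$$1-Nj\ge e^{-2\iota(\tau)}. \tag{21}$$

*Comparison.* Fix $\epsilon>0$ and put $\psi(\tau)=c(\tau)-\Gamma(\iota(\tau)+\epsilon)$. For given $\tau$, let $t$ solve $\iota_t=\iota(\tau)+\epsilon$. Put

$$\theta=\Gamma'(\iota_t)=\frac{t(P_t+t)}{aN},\qquad q=\frac{P_t}{N+t},\qquad \beta=1+\frac{t(2+q)}{(1+q)P_t},$$

$$J_0=\frac{1+q}a,\qquad j_0=\frac q{P_t+t}.$$

Then $1-Nj_0=e^{-2\iota_t}$, so (21) gives $j\le j_0$. Since $\beta>1$, inequalities (18)–(20) give $2c+2\beta\tau\psi'\le\Phi(J,j)$, where

$$\Phi(J,j)=\log(aJ)+\beta N\Big(\frac1a-J-\theta j\Big)+(\beta-1)\Big[aJ-1-\frac{(aJ-1)^2}{aj}\Big].$$

This function is jointly concave on $(0,\infty)^2$. At $(J_0,j_0)$, using $1/J_0=N+t+t/(1+q)$, we find

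$$\Phi=\log(1+q)-\frac{P_t}a=2\Gamma(\iota_t),$$

$$\partial_J\Phi=\frac1{J_0}-N-(\beta-1)P_t=0,\qquad \partial_j\Phi=\frac{P_t+t}a\big[(\beta-1)P_t-t\big]>0.$$

Concavity and $j\le j_0$ imply $\Phi(J,j)\le2\Gamma(\iota_t)$. That is,

$$\psi+\beta\tau\psi'\le0\quad\text{for almost every }\tau.$$

The function $\psi-\log\tau$ is nonincreasing, so the singular part of $d\psi$ is nonpositive. Hence $\psi w$ is nonincreasing, where

$$w(\tau)=\exp\Big(-\int_\tau^1\frac{dv}{v\,\beta(v)}\Big).$$

The values $\iota(\tau)+\epsilon$ lie in a compact subset of $(0,\infty)$. So $\beta$ is bounded and $w(0+)=0$. The coupling $Y'=Y_\tau$ shows that $c$, and hence $\psi$, is bounded above. Therefore

$$\psi(1)\le\limsup_{\tau\to0}\psi(\tau)w(\tau)\le0.$$

Letting $\epsilon\to0$ proves (17). ∎

### B. Proof of Lemma 1

Put $Y=T+Z$ and $\iota=y-x$. The entropy power inequality gives $\iota>0$. Choose $t>0$ with

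$$\iota=C(P/t)-C\big(P/(N+t)\big),$$

and take $a=P+N+2t$ in Lemma 4, so that $P_t=P$.

*The coupling.* We construct $Y'_n,Y'_{n-1},\dots,Y'_1$ in this order. Write

$$A_i=(W,T^{i-1},Y_{i+1},\dots,Y_n),\qquad A_i'=(W,T^{i-1},Y'_{i+1},\dots,Y'_n).$$

Suppose that $(A'_i,T_i)$ has the law of $(A_i,T_i)$. This is trivially true for $i=n$. Given $(A_i',T_i)$, draw $Y_i'$ with fresh randomness, using the coupling of Lemma 4 for the conditional law of $T_i$ given $A_i'$. That law almost surely has finite variance and finite entropy, and the couplings can be chosen measurably by measurable selection. Then $(A_i',Y_i')$ has the law of $(A_i,Y_i)$, which is the induction hypothesis for $i-1$.

The construction has three consequences. First, $(W,Y')$ has the law of $(W,Y)$. Second, $X_i$ is a function of $A_i'$, so

$$\mathbb E[X_i(T_i-Y_i')]=\mathbb E[X_i(T_i-Y_i)]=0. \tag{22}$$

This is where strict causality is used. Third,

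$$h(Y'|T,W)=\sum_ih(Y_i'|T_i,A_i').$$

The differences

$$h(Y_i|A_i)-h(T_i|A_i)=h(T^{i-1},Y_i^n|W)-h(T^i,Y_{i+1}^n|W)$$

sum to $n\iota$. Put $d=\|T-Y'\|^2$. Averaging (17) and using the concavity of $\Gamma$ gives

$$\frac d{2a}+\frac12\log2\pi a-\frac1nh(Y'|T,W)\le\Gamma(\iota). \tag{23}$$

*The entropy bound.* Given $(T,W)$, the vector $Y'$ is independent of $D$, and hence of $S$. Write $S-Y'=(T-Y'-X)-D$. By (22) and the Cauchy–Schwarz inequality,

$$\|S-Y'\|^2\le P+d+2\sqrt{b(P+d)}\le(P+d)e^{2\delta}.$$

The Gaussian entropy bound and $1+\log v\le v$ give

$$\frac1nh(S-Y')\le\delta+\frac12\log2\pi a+\frac{P+d}{2a}.$$

By data processing,

$$h(S|W)\le h(S-Y')+I(T;Y'|W)=h(S-Y')+h(Y|W)-h(Y'|T,W).$$

Combining the last two bounds with (23), we obtain

$$x\le\Gamma(\iota)+\frac P{2a}=C\Big(\frac P{N+t}\Big).$$

Since $\phi$ is convex, $\phi(x)-\phi(x+\iota)$ decreases in $x$. Therefore

$$\phi(x)-\phi(y)\ge\frac{N+t}P-\frac tP=\frac NP.\qquad∎$$

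### C. Proof of Lemma 3

We follow the random binning method of [17]. Let $(A_i,A_i')$ be i.i.d. pairs, with $A$ countable-valued and of finite entropy, and bin $A^n$ uniformly at random. We use two standard facts.

1. If the bin rate exceeds $H(A|A')$, then $A^n$ can be recovered from its bin index and $A'^n$ with vanishing error probability.
2. If the bin rate is below $H(A|A')$, then the bin index is asymptotically uniform and independent of $A'^n$, in expected total variation.

Their usual proofs need only the weak law of large numbers for $-\log p(A|A')$, so $A'$ may be continuous.

*Discretization.* The time index $k$ of the processes (7) will label blocks. The input $X_{2,k}$ is a linear function of the strict past of $(U,V,Y_1)$. Moreover,

$$U_k-Y_{1,k}-\big((K-1)V\big)_k=V_k+E_k.$$

We therefore have the following linear estimates.

| Variable | Estimated from | Mean-square error |
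|---|---|---|
| $U_k$ | $Y_{1,k}$ and the past of $V$ | $\nu+N_e$ |
| $V_k$ | $U_k$, $Y_{1,k}$ and the past of $V$ | $\nu N_e/(\nu+N_e)$ |
| $U_k$ | $Y_2$ and the past of $U$ | $\sigma_Y^2$ |

Fix a small $\epsilon>0$. Approximate these three estimates by finite linear combinations. Then truncate the relay's filters, and replace $U,V$ in the estimates and in the relay input by their roundings $\bar U,\bar V$ to $\Delta\mathbb Z$. Let $m$ bound all the window lengths, and let $\tilde Y_2$ be the resulting output. All the changes can be made arbitrarily small in $L^2$, and the relay power can be kept below $P_2+\epsilon$.

Use blocks $1,\dots,k_0$, with the relay silent in the first $m$. Call block $k$ interior if $2m<k\le k_0-m$. Put

$$r_U=\frac12\log\frac{2\pi e\max\{\nu+N_e,\sigma_Y^2\}}{\Delta^2}+\epsilon,\qquad r_V=\frac12\log\frac{2\pi e\,\nu N_e}{(\nu+N_e)\Delta^2}+\epsilon.$$

If a variable can be estimated with root-mean-square error $v$, its rounding has conditional entropy at most $\frac12\log(2\pi e(v+\Delta)^2/\Delta^2)$. This follows by adding a uniform dither. So, for sufficiently fine approximations and interior $k$,

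$$H(\bar U_k|Y_{1,k},\bar V^{k-1})<r_U,\qquad H(\bar U_k|\bar U^{k-1},\tilde Y_2^{k_0})<r_U,$$

$$H(\bar V_k|\bar U_k,Y_{1,k},\bar V^{k-1})<r_V. \tag{24}$$

Given the whole of $(U,S)$, the process $V$ has spectrum

$$\frac{\omega N_ee^{2C_1}}{\omega|K|^2+N_ee^{2C_1}}.$$

By (9), its conditional prediction error is $\omega N_ee^{2C_1}/\sigma_S^2$. The entropy of a rounded variable is at least its differential entropy minus $\log\Delta$, and conditioning reduces entropy. With $(R_1,R)$ as in (10), this gives

$$H(\bar U_k|\bar U^{k-1},S^{k_0})\ge r_U+R-\epsilon,$$

$$H(\bar V_k|\bar V^{k-1},\bar U^{k_0},S^{k_0})\ge r_V+R_1-\epsilon. \tag{25}$$

*Random binning.* Consider the ideal experiment consisting of $n$ independent copies of these processes. For each interior $k$, assign to each sequence $\bar U_k^n$ a random public index of rate $r_U$ and a random message index of rate $R-2\epsilon$. Assign to each $\bar V_k^n$ a random public index of rate $r_V$ and a random message index of rate $R_1-2\epsilon$.

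Apply fact 2 and (25) in the order $\bar U_1,\dots,\bar U_{k_0},\bar V_1,\dots,\bar V_{k_0}$. It follows that all the indices are asymptotically jointly uniform and independent of the state.

*Encoding.* Draw the public indices uniformly and reveal them to all nodes. The message indices of $\bar U$ carry $(W_0,W_2)$, and those of $\bar V$ carry $W_1$. The source draws $(\bar U,\bar V,X_1)$, for all blocks at once, from its ideal conditional law given the state and the indices. The resulting joint law differs from the ideal one by $o(1)$ in expected total variation.

The source sends the rounded sequences of the $3m$ non-interior blocks to both destinations in a preamble, by ordinary dirty paper coding [3] with the relay silent. This takes $O(n)$ channel uses, with a constant independent of $k_0$.

*Decoding.* After each interior block $k$, the relay recovers $\bar U_k^n$ and then $\bar V_k^n$ from their public indices. It can then compute its input for block $k+1$. After the last block, destination 2 recovers the sequences $\bar U_k^n$ in increasing order of $k$. By fact 1 and (24), all these steps succeed with probability tending to one in the ideal experiment, and hence in the actual one. Each decoder reads its messages from the message indices.

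By the law of large numbers, the empirical powers exceed $P_1$ and $P_2$ by at most $2\epsilon$, with probability tending to one. Append a fraction $O(\epsilon)$ of idle symbols, and let a node fall silent if its next symbol would exceed its energy budget. This enforces the power constraints and adds a vanishing error probability.

Finally, fix a realization of the binnings, the public indices and the source's randomness for which the error probability is at most its average. Letting $n\to\infty$, then $k_0\to\infty$, and then $\epsilon\to0$ gives (10). ∎
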